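# STABILITY OF ERROR BOUNDS FOR CONVEX CONSTRAINT SYSTEMS WITH A FIXED SOLUTION SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far a continuous convex inequality on a Banach space must be perturbed to lose its error bound when convexity and the solution set are both preserved. For local error bounds we compute this radius exactly. We also characterize the compactly indexed convex systems whose local error bound survives all small perturbations that preserve convexity, the solution set, and the constraint values at the reference point. For global error bounds of a single inequality we compute the Lipschitz radius for a class of solution sets that includes all bounded ones with nonempty interior. For a nonnegative function with such a solution set, the radius is the infimum of the local Lipschitz moduli over the boundary of that set. It can exceed the error bound modulus by an arbitrarily large factor.

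**Key words.** error bounds, radius theorems, semi-infinite systems, Slater condition

**AMS subject classifications.** 49J52, 90C25, 90C31, 90C34

## 1. Introduction

Let $f$ be a real-valued continuous convex function on a Banach space $X$. Its solution set $S=S_f:=\{x: f(x)\le 0\}$ is always assumed nonempty and different from $X$. Following Hoffman [5], one seeks to estimate $d(x,S)$ by a multiple of $f_+(x):=\max\{f(x),0\}$. Such an *error bound* holds near a point $\bar x\in\operatorname{Bdry}S$, or on all of $X$, exactly when the corresponding modulus
$$\operatorname{Er}f(\bar x):=\liminf_{x\to\bar x,\ x\notin S}\frac{f(x)}{d(x,S)},\qquad \operatorname{Er}f:=\inf_{x\notin S}\frac{f(x)}{d(x,S)}$$
is positive.

Stability of these moduli was studied for linear systems by Luo and Tseng [10] and Azé and Corvellec [1], and for convex systems by Kruger, Ngai, and Théra [8, 11]. In [8], $g$ is called an $\varepsilon$-perturbation of $f$ near $\bar x$ if
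$$g(\bar x)=f(\bar x),\qquad \limsup_{x\to\bar x}\frac{|g(x)-f(x)|}{\|x-\bar x\|}\le\varepsilon. \tag{1}$$
It is proved there that the local moduli of all small convex $g$ of this kind are bounded away from zero if and only if $\varsigma(f,\bar x):=d(0,\operatorname{Bdry}\partial f(\bar x))>0$. Kruger, López, and Théra [7, Theorem 2.2] showed that $\varsigma(f,\bar x)$ is the exact radius of this property. Wei, Théra, and Yao [15, 16] gave primal criteria. For radius theorems concerning other regularity properties, see [3, 4].

The condition $\varsigma(f,\bar x)>0$ forces either the *Slater condition* $\inf f<0$ or the equality $S=\{\bar x\}$. In all other cases, instability is witnessed in [8] by $f+\varepsilon\|\cdot-\bar x\|$, which collapses $S$ to a point. An error bound, however, measures how well a residual describes a given set. This suggests the following question.

*How large a perturbation is needed to destroy the error bound if the perturbed constraints must be convex and must describe the same set?*

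The closest result we know is [16, Theorem 3.3], which treats Lipschitz perturbations with $S_f\subseteq S_g$. Its sufficient condition again requires a Slater point or a singleton solution set. We obtain the following answers.

- *Local radius.* It equals $\operatorname{Er}f(\bar x)$ if $S$ coincides near $\bar x$ with an affine subspace or a half-space, and $d(0,\partial f(\bar x))$ otherwise (Theorem 5).
- *Semi-infinite systems.* If the individual constraints are perturbed uniformly in the sense of (1), exactly one further stable case appears. In it, $S$ is locally half of an affine subspace of finite codimension $k$, and any $k$ constraints have a common Slater point (Theorem 9).
- *Global radius.* Suppose that $S$ is bounded and has interior points. The radius for Lipschitz perturbations is the larger of the Lipschitz constant of $f$ on $S$ and the infimum of its local Lipschitz moduli over $\operatorname{Bdry}S$ (Theorem 15, which also covers certain unbounded sets). Without convexity of the perturbed function, the radius is always $\operatorname{Er}f$ (Proposition 13).

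For a general solution set we obtain only two-sided bounds on the global radius. Both bounds are attained.

Section 2 treats the local problem and section 3 the global one. We write $B_r(x)$ for closed balls, $B^*$ for the dual unit ball, $f'(x;v)$ for directional derivatives, and $\operatorname{Lip}$ for the least Lipschitz constant. We use the following facts about continuous convex functions [8, Theorems 1 and 22, Proposition 7]:
$$\operatorname{Er}f(\bar x)=\liminf_{x\to\bar x,\ x\notin S}d(0,\partial f(x))\ge d(0,\partial f(\bar x)),\qquad \operatorname{Er}f=\inf_{x\notin S}d(0,\partial f(x)), \tag{2}$$
and, under (1),
$$\partial g(\bar x)\subseteq\partial f(\bar x)+\varepsilon B^*,\qquad |g'(\bar x;v)-f'(\bar x;v)|\le\varepsilon\|v\|. \tag{3}$$

## 2. Stability of local error bounds with a fixed solution set

Fix $\bar x\in\operatorname{Bdry}S$. After a translation we assume throughout this section that $\bar x=0$. Let $L$ be the closed linear span of $S$, and put $d_L:=d(\cdot,L)$.

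**DEFINITION 1.** The set $\operatorname{Ptb}_S(f,\bar x,\varepsilon)$ consists of the continuous convex functions $g:X\to\mathbb R$ that satisfy (1) and $S_g=S$. The *local radius* is
$$\operatorname{Rad}f(\bar x):=\inf\{\varepsilon>0:\ \operatorname{Er}g(\bar x)=0\text{ for some }g\in\operatorname{Ptb}_S(f,\bar x,\varepsilon)\}.$$

Most of our perturbations first enlarge the solution set and then restore it by a term of second order. Put
$$q(x):=\sqrt{1+d(x,S)^2}-1.$$
This function is convex and 1-Lipschitz, vanishes exactly on $S$, and satisfies $q\le d(\cdot,S)^2$. In particular, adding $q$ to $g$ does not affect (1).

**LEMMA 2.** *Let $h\ge0$ be a continuous convex function vanishing on $S$, and let $g:=h+\delta q$ with $\delta>0$. Then $S_g=S$. If $h$ has a zero outside $S$, then $\operatorname{Er}g=0$. If it has such zeros arbitrarily close to $\bar x$, then $\operatorname{Er}g(\bar x)=0$.*

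*Proof.* Clearly $S_g=S$. At a zero $z\notin S$ of $h$ we have $g(z)/d(z,S)\le\delta\, d(z,S)$, which gives the last assertion. The function $h$ also vanishes on every segment joining $z$ to $S$. Such a segment contains points outside $S$ arbitrarily close to $S$, so $\operatorname{Er}g=0$. □

**DEFINITION 3.** The set $S$ is *flat* at $\bar x$ if it coincides with $L$ near $0$. It is *half-flat* at $\bar x$ if it coincides near $0$ with
$$H=\{x\in L:\langle e^*,x\rangle\le0\},\qquad\text{where }\|e^*\|=1,\quad e^*|_L\ne0.$$
Its *codimension* is then $\dim X/L$. Codimension zero means that $S$ is locally a half-space.

We call $(y^*,u,w)$ an *exit triple* if $S$ coincides near $0$ with a closed convex cone $C$ and
$$\|y^*\|=1,\quad y^*\le0\text{ on }C,\quad u\in C,\quad\langle y^*,u\rangle<0,\quad u+\eta w\notin C\ \text{ for all }\eta>0.$$
Note that $S\subseteq C\subseteq L$ by convexity. If $S$ is half-flat, every $w\notin L$ belongs to an exit triple with $y^*=e^*$.

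**LEMMA 4.**

(i) *If $S$ is neither flat nor half-flat at $\bar x$, then one of the following holds:*

- (a) *for every $\lambda>1$, the set $\lambda S\setminus S$ has points arbitrarily close to $0$;*
- (b) *there is an exit triple with $w\in L$.*

(ii) *Let $(y^*,u,w)$ be an exit triple, let $\delta>0$, and let $F$ be continuous, convex, and nonpositive on $S$. There is an $\eta>0$ such that, for all small $\tau>0$, the point $z_\tau:=\tau(u+\eta w)$ satisfies*
$$z_\tau\notin S,\qquad F(z_\tau)+\delta\langle y^*,z_\tau\rangle\le0.$$

*Proof.* (i) If (a) fails, then $\lambda S\cap B_\rho(0)\subseteq S$ for some $\lambda>1$ and $\rho>0$. Let $C$ be the cone generated by $S$. For $x\in C\cap B_\rho(0)$ we have $\lambda^{-n}x\in S$ for large $n$, and $n$ applications of the inclusion give $x\in S$. Thus $C$ coincides with $S$ near $0$, and is therefore closed.

Since $S$ is not flat, there is a $u_0\in C$ with $-u_0\notin C$. Separation gives a unit functional $y^*$ that is nonpositive on $C$ and negative at $u_0$. Since $C$ is closed and $S$ is not half-flat, some $x\in L\setminus C$ satisfies $\langle y^*,x\rangle<0$. Take for $u$ the last point of $C$ on the segment from $u_0$ to $x$, and put $w:=x-u$.

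(ii) We have $z_\tau\notin C$. If $M$ is a Lipschitz constant of $F$ near $0$, then for small $\tau$ we have $\tau u\in S$ and
$$F(z_\tau)+\delta\langle y^*,z_\tau\rangle\le\tau\big[(M+\delta)\eta\|w\|+\delta\langle y^*,u\rangle\big].$$
The bracket is negative for small $\eta$. □

**THEOREM 5.** *Let $f:X\to\mathbb R$ be continuous and convex, and let $\bar x\in\operatorname{Bdry}S$. Then*
$$\operatorname{Rad}f(\bar x)=\begin{cases}\operatorname{Er}f(\bar x)&\text{if $S$ is flat or locally a half-space at $\bar x$},\\ d(0,\partial f(\bar x))&\text{otherwise.}\end{cases}$$
*Moreover, $\operatorname{Er}g(\bar x)\ge\operatorname{Rad}f(\bar x)-\varepsilon$ for every $g\in\operatorname{Ptb}_S(f,\bar x,\varepsilon)$.*

*Proof.* Put $a:=\operatorname{Er}f(0)$, which is finite because $f$ is locally Lipschitz. Let $g\in\operatorname{Ptb}_S(f,0,\varepsilon)$. All subgradients of $f$ and $g$ at $0$ are nonpositive on $S$. In each case we bound $\operatorname{Er}g(0)$ from below and then construct a perturbation with no error bound.

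*Case 1: $S$ is flat.* Here $L\ne X$, so $S$ has empty interior and $f\ge0$. Both $\partial f(0)$ and $\partial g(0)$ lie in $L^\perp$. For $x\in X$ and $y\in L$, (3) gives
$$g(x)\ge g'(0;x)=g'(0;x-y)\ge f'(0;x-y)-\varepsilon\|x-y\|\ge a\,d_L(x)-\varepsilon\|x-y\|.$$
Taking the supremum over $y$ yields $\operatorname{Er}g(0)\ge a-\varepsilon$.

Let $r>a$. The inclusion $rB^*\cap L^\perp\subseteq\partial f(0)$ would imply $f\ge r\,d_L$, which is impossible. Hence $\partial f(0)$ has a boundary point $x^*$ relative to $L^\perp$ with $\|x^*\|\le r$. For $\delta>0$ put
$$\tilde g:=f-x^*+\delta q. \tag{4}$$
By Lemma 2, $\tilde g\in\operatorname{Ptb}_S(f,0,r)$. The set $\partial\tilde g(0)=\partial f(0)-x^*$ is not a neighborhood of $0$ in $L^\perp$. So no inequality $\tilde g\ge c\,d_L$ with $c>0$ holds near $0$, and $\operatorname{Er}\tilde g(0)=0$.

*Case 2: $S$ is locally the half-space $\{e^*\le0\}$.* The subgradients of $g$ at $0$ are nonnegative multiples of $e^*$. Let $b_ge^*$ be the largest, and define $b_f$ in the same way. Then $\operatorname{Er}g(0)\ge b_g$ and $a\ge b_f$. For unit vectors $v$ with $\langle e^*,v\rangle>0$, (3) gives
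$$b_g\langle e^*,v\rangle=g'(0;v)\ge a\langle e^*,v\rangle-\varepsilon.$$
Letting $\langle e^*,v\rangle\to1$ yields $\operatorname{Er}g(0)\ge a-\varepsilon$.

Now fix $v$ with $\langle e^*,v\rangle=1$. For $x$ near $0$ with $s:=\langle e^*,x\rangle>0$, we have $2(x-sv)\in S$. Therefore
$$f(x)\le\tfrac12f(2sv)=b_fs+o(s).$$
At the other points near $0$ we have $f\le0$, and $f\ge b_fe^*$ everywhere. Thus $\limsup_{x\to0}|f(x)|/\|x\|\le a$. Consequently $q\in\operatorname{Ptb}_S(f,0,a)$, while $\operatorname{Er}q(0)=0$.

*Case 3: all other sets.* Put $\sigma:=d(0,\partial f(0))$. By (2) and (3), $\operatorname{Er}g(0)\ge\sigma-\varepsilon$. Since $f\ge-\sigma\|\cdot\|$, we have $f_+\in\operatorname{Ptb}_S(f,0,\sigma)$. It remains to show that $\operatorname{Rad}f_+(0)=0$.

If Lemma 4(i)(a) holds, take $h(x):=f_+(x/\lambda)$ with $\lambda>1$ close to $1$. Otherwise there is an exit triple, either by Lemma 4(i) or because $S$ is half-flat of positive codimension. In that case take $h:=(f_++\delta y^*)_+$ with $\delta>0$ small, and apply Lemma 4(ii).

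Either way, $h$ is an arbitrarily small perturbation of $f_+$ in the sense of (1). It is nonnegative and vanishes both on $S$ and at points outside $S$ arbitrarily close to $0$. Lemma 2 completes the proof. □

*Example 6.* On the Euclidean plane, the functions $|x_1|$, $(x_1)_+$, and $\max\{x_1,x_2,0\}$ all have $\varsigma(f,0)=0$. Their local radii at the origin are $1$, $1$, and $0$.

We turn to systems
$$f_t(x)\le0\quad(t\in T),$$
where $T$ is a nonempty compact Hausdorff space. As in [8], $\mathcal G(X,T)$ denotes the class of families of continuous convex functions $f_t:X\to\mathbb R$ for which $t\mapsto f_t(x)$ is continuous for each $x$. We write $f:=\max_tf_t$ and $g:=\max_tg_t$. These functions are finite, convex, and lower semicontinuous, hence continuous. A *Slater point* of a subsystem is a point at which all its inequalities are strict.

A family $\{g_t\}\in\mathcal G(X,T)$ is an *admissible $\varepsilon$-perturbation* of $\{f_t\}$ if
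$$S_g=S,\qquad\limsup_{x\to\bar x}\ \sup_{t\in T}\frac{|g_t(x)-f_t(x)|}{\|x-\bar x\|}\le\varepsilon.$$
The second requirement is condition (C1) of [8]. It implies (1) for each pair $f_t,g_t$ and for the pair $f,g$.

Since $f_t\le f$ and $\min_tf_t(0)>-\infty$, the functions $f_t$ have a common Lipschitz constant $M>0$ on a neighborhood of $0$.

The positive part used in Case 3 cannot be applied to the individual constraints, because it need not be a small perturbation of them. The next two propositions provide a substitute. The first is a variant of Strassen's disintegration theorem [14], proved here without any separability assumption.

**PROPOSITION 7.** *Let $J\subseteq T$ be nonempty and closed, and suppose that the subsystem indexed by $J$ has no Slater point. There exist a Borel probability measure $\mu$ on $J$ and a linear map $A:X\to L^\infty(\mu)$ such that, for every $x\in X$,*
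$$(Ax)(t)\le f_t(x)\ \ \mu\text{-a.e.},\qquad\int Ax\,d\mu=0,\qquad\|Ax\|_\infty\le M\,d_L(x).$$

*Proof.* The functions in $C(J)$ that majorize $t\mapsto f_t(x)$ for some $x$ form a convex set. This set misses the open cone of strictly negative functions. Separation gives a probability measure $\mu$ with $\int f_t(x)\,d\mu\ge0$ for all $x$. In particular, $f_t(0)=0$ almost everywhere.

On the space of simple Borel functions $\xi:J\to X$, consider the finite convex functional $I(\xi):=\int f_t(\xi(t))\,d\mu$. It is nonnegative on the constant functions. By the Hahn–Banach theorem for convex majorants, there is a linear functional $\Phi\le I$ vanishing on the constants. For every Borel set $E$,
$$-\int_Ef_t(-x)\,d\mu\le\Phi(1_Ex)\le\int_Ef_t(x)\,d\mu.$$
Hence $E\mapsto\Phi(1_Ex)$ is a signed measure with a bounded density $Ax$. The map $A$ is linear and has the first two properties.

Applying the first property to small multiples of $\pm x$ gives $\|Ax\|_\infty\le M\|x\|$. For $x\in S$, the function $Ax$ is nonpositive and has integral zero, so it vanishes. Thus $A$ vanishes on $L$, and the third property follows. □

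For $\delta>0$ put $F_t:=f_t+\delta d_L$. We call a vector $w$ *$\delta$-removable* if
$$\sup_{t\in T}\ \inf_{s\in\mathbb R}F_t(x+sw)\ge0\quad\text{for all }x\in X. \tag{5}$$

**PROPOSITION 8.** *Suppose that the system has no Slater point, and let $\delta>0$.*

(i) *Every $w\in L$ is $\delta$-removable.*

(ii) *If $k:=\dim X/L$ is finite and some nonempty subsystem of at most $k$ constraints has no Slater point, then some $w\notin L$ is $\delta$-removable.*

(iii) *If $\dim X/L=\infty$, then some $w\notin L$ is $\delta$-removable.*

*Proof.* Apply Proposition 7 to the given subsystem in (ii), and to $J=T$ in (i) and (iii). For fixed $x$ and $w$, almost every $t$ satisfies
$$F_t(x+sw)\ge(Ax)(t)+s(Aw)(t)+\delta d_L(x+sw)\quad\text{for all }s\in\mathbb R. \tag{6}$$
Indeed, this holds for rational $s$ outside a single null set, and it extends to all $s$ by continuity.

If $Aw=0$, then (5) follows from (6) and $\int Ax\,d\mu=0$. This proves (i). In (ii), the range of $A$ consists of functions with mean zero on at most $k$ points, so it has dimension at most $k-1$. Hence $\ker A$ is strictly larger than $L$, which proves (ii).

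For (iii) we use Grothendieck's theorem [13, Theorem 5.2]: if $\mu$ is a probability measure, a subspace of $L^\infty(\mu)$ on which the $L^2$ and $L^\infty$ norms are equivalent is finite dimensional. It implies
$$\inf\{\|Aw\|_2:\ d_L(w)=1\}=0,$$
since otherwise $A(X)$ would be such a subspace and would be isomorphic to $X/L$. By Chebyshev's inequality, we can therefore choose $w$ with $d_L(w)=1$ such that $G:=\{t:|(Aw)(t)|\le\delta/4\}$ satisfies
$$\mu(G)>0,\qquad M\mu(T\setminus G)\le\delta\mu(G)/2.$$

Fix $x$. The left side of (5) does not change when a multiple of $w$ is added to $x$. We may thus assume that $r:=d_L(x)=\min_sd_L(x+sw)$. Then
$$d_L(x+sw)\ge\max\{r,|s|-r\}\ge r/2+|s|/4.$$
By (6), $\inf_sF_t(x+sw)\ge(Ax)(t)+\delta r/2$ for almost every $t\in G$. Moreover,
$$\int_G\Big(Ax+\frac{\delta r}2\Big)d\mu=\frac{\delta r}{2}\mu(G)-\int_{T\setminus G}Ax\,d\mu\ge r\Big(\frac\delta2\mu(G)-M\mu(T\setminus G)\Big)\ge0.$$
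So the integrand is nonnegative on a subset of $G$ of positive measure, and (5) follows. □

**THEOREM 9.** *Let $\{f_t\}\in\mathcal G(X,T)$ and $\bar x\in\operatorname{Bdry}S$. The following are equivalent.*

(i) *For some $\varepsilon>0$, every admissible $\varepsilon$-perturbation has $\operatorname{Er}g(\bar x)>0$.*

(ii) *For some $\varepsilon,c>0$, every admissible $\varepsilon$-perturbation has $\operatorname{Er}g(\bar x)\ge c$.*

(iii) *$\operatorname{Er}f(\bar x)>0$, and one of these conditions holds:*

- (a) *the system has a Slater point;*
- (b) *$S$ is flat at $\bar x$;*
- (c) *$S$ is half-flat at $\bar x$ of finite codimension $k$, and every nonempty subsystem of at most $k$ constraints has a Slater point.*

*Proof.* Clearly (ii) implies (i).

(i) ⇒ (iii). The original family is admissible, so $\operatorname{Er}f(0)>0$. Suppose that (a), (b), and (c) all fail. Then $f\ge0$. We construct arbitrarily small admissible perturbations with no error bound at $0$.

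If Lemma 4(i)(a) holds, put $g_t(x):=f_t(x/\lambda)+q(x)$ with $\lambda>1$. By Lemma 2, this is an admissible $M(1-1/\lambda)$-perturbation with $\operatorname{Er}g(0)=0$.

Otherwise fix $\delta>0$. There is an exit triple $(y^*,u,w)$ in which $w$ is $\delta$-removable. If $S$ is not half-flat, this follows from Lemma 4(i) and Proposition 8(i). If $S$ is half-flat, it follows from the failure of (c) and Proposition 8(ii) or (iii). Define
$$h_t(x):=\max\Big\{F_t(x)+\delta\langle y^*,x\rangle,\ \min_{|s|\le1}F_t(x+sw)\Big\}.$$

The second entry is finite, convex in $x$, and majorized by $F_t$, so it is continuous in $x$. For fixed $x$, the convex functions $s\mapsto F_t(x+sw)$ are uniformly bounded on $[-2,2]$, and hence equi-Lipschitz on $[-1,1]$. The second entry is therefore continuous in $t$. Thus $\{h_t\}\in\mathcal G(X,T)$, and
$$|h_t(x)-f_t(x)|\le2\delta\|x\|.$$

Each $h_t$ is nonpositive on $S$, while $h:=\max_th_t\ge0$ by (5). Take the points $z_\tau\notin S$ of Lemma 4(ii) for $F=f+\delta d_L$. For small $\tau$, the first entry of $h_t(z_\tau)$ is nonpositive for all $t$. So is the second, as the choice $s=-\tau\eta$ shows. Hence $h(z_\tau)=0$. By Lemma 2, $\{h_t+q\}$ is an admissible $2\delta$-perturbation with no error bound at $0$. This contradicts (i).

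(iii) ⇒ (ii). Case (a) follows from (2) and (3). Case (b), and case (c) with $k=0$, follow from Theorem 5. Assume (c) with $k\ge1$.

For $x\in X$ put
$$D_f(x):=\bigcup\{\partial f_t(x):\ f_t(x)=f(x)\}.$$
This set is weak\* compact, being the projection of a closed subset of $T\times\partial f(x)$. Its weak\* closed convex hull is $\partial f(x)$ [6, Theorem 4.2.3].

Let $\gamma$ be the least norm of a convex combination of $k$ points of $D_f(0)$. The minimum is attained by weak\* compactness. If it were zero, a convex combination of at most $k$ of the functions $f_t$ would be nonnegative on $X$, contrary to (c). So $\gamma>0$.

Let $H$ and $e^*$ be as in Definition 3, and fix $v\in L$ with $\langle e^*,v\rangle=1$. Then $b:=f'(0;v)\ge\operatorname{Er}f(0)\,d(v,H)>0$. Let $\{g_t\}$ be an admissible $\varepsilon$-perturbation with
$$\varepsilon:=\min\{\gamma/2,\ b/(2\|v\|),\ M\}.$$
Since $S$ has empty interior, $g\ge0$.

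We first estimate $d_L$. Take $u$ in the interior of $S$ relative to $L$. Then $0\in\partial g(u)\subseteq L^\perp$. As $\dim L^\perp=k$, we have $\partial g(u)=\operatorname{conv}D_g(u)$.

If $g_t(u)=0$ and $x^*\in\partial g_t(u)$, then $x^*\in L^\perp$, so $g_t\ge x^*$ on $X$. It follows that $f_t(0)=g_t(0)=0$ and $x^*\in\partial g_t(0)$. By (3),
$$D_g(u)\subseteq D_f(0)+\varepsilon B^*.$$
Every boundary point of $\partial g(u)$ relative to $L^\perp$ is a convex combination of $k$ points of $D_g(u)$, by Carathéodory's theorem in a supporting hyperplane. Its norm is therefore at least $\gamma/2$. Since $0\in\partial g(u)$, we obtain $(\gamma/2)B^*\cap L^\perp\subseteq\partial g(u)$. Hence
$$g\ge(\gamma/2)\,d_L. \tag{7}$$

Next choose $z^*\in\partial g(0)$ with $\beta:=\langle z^*,v\rangle=g'(0;v)$. By (3), $\beta\ge b/2$ and $\|z^*\|\le2M$. Since $z^*\le0$ on $H$, it equals $\beta e^*$ on $L$. For $y\in L$, the point $y-\langle e^*,y\rangle_+v$ belongs to $H$. Consequently,
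$$d(x,H)\le\|x-y\|+\frac{2\|v\|}{b}\langle z^*,y\rangle_+\le\|x-y\|+\frac{2\|v\|}b\big(g(x)+2M\|x-y\|\big).$$
Taking the infimum over $y\in L$ and using (7), we obtain $d(x,H)\le Kg(x)$ with $K$ independent of the perturbation. Since $d(x,H)=d(x,S)$ near $0$, this proves (ii). □

*Example 10.* In $\mathbb R^3$, the systems
$$x_1\le0,\quad x_2\le0,\quad-x_1-x_2\le0,\quad x_3\le0$$
and
$$\pm x_1\le0,\quad\pm x_2\le0,\quad x_3\le0$$
describe the same half-line. The first satisfies (c) with $k=2$, so its error bound at $0$ is stable. The second has the admissible perturbation
$$x_1+x_2^2\le0,\quad-x_1\le0,\quad\pm x_2+\varepsilon x_3\le0,\quad x_3\le0.$$
At $(0,\varepsilon\tau,-\tau)$ its residual is $\varepsilon^2\tau^2$, whereas the Euclidean distance to the half-line is $\varepsilon\tau$. By Theorem 5, the maximum functions of both systems have local radius zero.

*Example 11.* Condition (c) has no analogue for infinite codimension in terms of finite subsystems. On $C[0,1]\times\mathbb R$, consider
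$$x(t)\le0,\qquad-x(t)+\tfrac12\int_0^1x\le0\quad(t\in[0,1]),\qquad s\le0.$$
The residual is at least $\max\{\|x\|/2,s\}$, so the solution set is a half-line and an error bound holds. Every finite subsystem has a Slater point: take $s<0$, and take $x$ equal to $-1/4$ at the indices involved, with $\int_0^1 x<-1/2$. Nevertheless, Theorem 9 shows that the error bound at $0$ is unstable.

## 3. Stability of global error bounds with a fixed solution set

Global perturbations are measured in [8, Definition 24] by $\operatorname{Lip}(g-f)$ and by the value of $g-f$ at one point. Continuous functions with solution set $S$ vanish on $\operatorname{Bdry}S$, so only the first quantity is needed here. The *global radius* is
$$\operatorname{Rad}f:=\inf\{\operatorname{Lip}(g-f):\ g\text{ is continuous and convex},\ S_g=S,\ \operatorname{Er}g=0\}.$$

We need a known localization property; cf. [2].

**LEMMA 12.** *For continuous convex $f$, one has $\operatorname{Er}f=\inf_{x\in\operatorname{Bdry}S}\operatorname{Er}f(x)$.*

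*Proof.* Only "$\ge$" needs proof. Let $z\notin S$ and $0<\zeta<1$. Ekeland's principle gives an $x\in S$ with $\|z-x\|\le\|z-y\|+\zeta\|y-x\|$ for all $y\in S$. Put $x_\tau:=x+\tau(z-x)$ for $0<\tau<1$. For $y\in S$,
$$\|x_\tau-y\|\ge\|z-y\|-(1-\tau)\|z-x\|\ge(1-\zeta)\tau\|z-x\|-\zeta\|x_\tau-y\|.$$
Hence $d(x_\tau,S)\ge\frac{1-\zeta}{1+\zeta}\,\tau\,d(z,S)$, and in particular $x\in\operatorname{Bdry}S$. Since $f(z)\ge f(x_\tau)/\tau$, we get $f(z)\ge\frac{1-\zeta}{1+\zeta}\operatorname{Er}f(x)\,d(z,S)$. Now let $\zeta\downarrow0$. □

If the perturbed function need not be convex, the radius equals the modulus, as in the radius theorems of [4].

**PROPOSITION 13.** *For continuous convex $f$,*
$$\operatorname{Er}f=\inf\{\operatorname{Lip}(g-f):\ g\text{ is continuous},\ S_g=S,\ \operatorname{Er}g=0\}.$$

*Proof.* Since $g=f=0$ on $\operatorname{Bdry}S$, we have $g(x)\ge f(x)-\operatorname{Lip}(g-f)\,d(x,S)$ outside $S$. Thus $\operatorname{Er}g\ge\operatorname{Er}f-\operatorname{Lip}(g-f)$.

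Conversely, let $m>\operatorname{Er}f$. By Lemma 12 and (2), there are points $z_n\notin S$, converging to a point of $\operatorname{Bdry}S$, such that $f\ge f(z_n)-m\|\cdot-z_n\|$. Put
$$p_n:=\big[(1-1/n)f(z_n)-m\|\cdot-z_n\|\big]_+,\qquad g:=f-\sup_np_n.$$
Each $p_n$ vanishes on $S$. At a point $x\notin S$ we have $p_n(x)<f(x)$, and only finitely many $p_n(x)$ are nonzero. Hence $S_g=S$. Finally, $\operatorname{Lip}(g-f)\le m$ and $g(z_n)\le f(z_n)/n\le m\,d(z_n,S)/n$. □

For convex perturbed functions a different constant enters. Put
$$\operatorname{lip}f(x):=\lim_{\rho\downarrow0}\operatorname{Lip}(f|_{B_\rho(x)}),\qquad\Lambda(f):=\inf_{x\in\operatorname{Bdry}S}\operatorname{lip}f(x).$$
In finite dimensions, $\operatorname{lip}f(x)$ is the *largest* norm of a subgradient at $x$, whereas (2) involves the smallest.

**DEFINITION 14.** The set $S$ is *uniformly solid* if there is a $\kappa>0$ such that, for each $x\in\operatorname{Bdry}S$, some $y\ne x$ satisfies $B_{\kappa\|x-y\|}(y)\subseteq S$. It is *hyperbolic* if $S\subseteq S^\infty+B_R(0)$ for some $R$, where $S^\infty$ is its recession cone.

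Bounded sets, cones, and polyhedra in $\mathbb R^n$ are hyperbolic. A hyperbolic set with nonempty interior is uniformly solid. Indeed, the translates of one interior ball by elements of $S^\infty$ lie in $S$ and come within a fixed distance of every boundary point.

**THEOREM 15.** *Let $f:X\to\mathbb R$ be continuous and convex, with $\emptyset\neq S\neq X$.*

(i) *One always has*
$$\operatorname{Er}f\le\operatorname{Rad}f\le\max\{\Lambda(f),\operatorname{Lip}(f|_S)\}. \tag{8}$$

(ii) *The second inequality is an equality if $S$ is hyperbolic with nonempty interior, or if $S$ is uniformly solid and $f\ge0$. In either case, for each $0\le\varepsilon<\operatorname{Rad}f$, the moduli $\operatorname{Er}g$ of the convex functions with $S_g=S$ and $\operatorname{Lip}(g-f)\le\varepsilon$ have a positive lower bound.*

(iii) *The first inequality is an equality if $S$ is an affine subspace.*

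*Proof.* (i) The first inequality follows from Proposition 13. For the second, suppose that the right side of (8) is finite, and let $m$ exceed it. Choose $x_0\in\operatorname{Bdry}S$, $\rho>0$, and $m'\in(0,m)$ such that $f\le m'\rho$ on $B_\rho(x_0)$.

We collect the steep tangents of $f$ and normalize their slopes:
$$\psi(x):=\sup\Big(\{-1\}\cup\Big\{\frac{f(u)+\langle u^*,x-u\rangle}{\|u^*\|}:\ u\in X,\ u^*\in\partial f(u),\ \|u^*\|>m\Big\}\Big).$$
Each numerator $\ell$ is an affine minorant of $f$. It is therefore nonpositive on $S$ and satisfies $\ell(x_0)+\rho\|u^*\|\le m'\rho$. Hence $\psi$ is finite, convex, and 1-Lipschitz, with
$$\psi\le0\text{ on }S,\qquad\psi(x_0)\le\max\{-1,-\rho(1-m'/m)\}<0.$$

For $\delta>0$ put $\varphi:=f+\delta\psi$ and $U:=\{\varphi<0\}$. We claim that all subgradients of $f$ at points of $U$ have norm at most $m$. Suppose that $u\in U$, $u^*\in\partial f(u)$, and $\|u^*\|>m$. Then
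$$0>\varphi(u)\ge f(u)\big(1+\delta/\|u^*\|\big).$$
Thus $u\in\operatorname{int}S$, so $\|u^*\|\le\operatorname{Lip}(f|_S)<m$. This contradiction proves the claim.

It follows that $\varphi$ is $(m+\delta)$-Lipschitz on $U$. Since $\varphi$ vanishes on $\operatorname{Bdry}U$, the function $\min\{\varphi,0\}$ is $(m+\delta)$-Lipschitz on $X$. The convex function
$$g:=\varphi_++\delta q=f+\delta\psi-\min\{\varphi,0\}+\delta q$$
therefore satisfies $\operatorname{Lip}(g-f)\le m+3\delta$. The function $\varphi_+$ vanishes on $S$ and on a neighborhood of the boundary point $x_0$. By Lemma 2, $S_g=S$ and $\operatorname{Er}g=0$. This proves (8).

(ii) Let $g$ be convex with $S_g=S$ and $\operatorname{Lip}(g-f)\le\varepsilon$. We first prove an estimate of Robinson's type [12] that needs no Slater point. If $B_r(y)\subseteq S$ with $r>0$, then
$$g(z)\ge\frac{r\,\Lambda(g)}{\|z-y\|}\,d(z,S)\quad\text{for all }z\notin S. \tag{9}$$
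Write $z=x+\tau(x-y)$ with $x\in\operatorname{Bdry}S$ and $\tau>0$. There are $u_n\to x$ and $u_n^*\in\partial g(u_n)$ with $\|u_n^*\|\to\operatorname{lip}g(x)$. The tangents $\ell_n:=g(u_n)+\langle u_n^*,\cdot-u_n\rangle$ satisfy $\ell_n(x)\to0$. They are nonpositive on $B_r(y)$, so $\ell_n(y)\le-r\|u_n^*\|$. Thus
$$g(z)\ge\ell_n(z)\ge(1+\tau)\ell_n(x)+\tau r\|u_n^*\|\longrightarrow\tau r\operatorname{lip}g(x).$$
Since $\tau=\|z-x\|/\|x-y\|\ge d(z,S)/\|z-y\|$, this gives (9).

Suppose that $\varepsilon<\Lambda(f)$. Under either hypothesis, $S$ is uniformly solid. Apply (9) to the ball associated with a boundary point, and let $z$ tend to that point. Lemma 12 then yields
$$\operatorname{Er}g\ge\kappa\Lambda(g)\ge\kappa(\Lambda(f)-\varepsilon)>0.$$
This settles the case $f\ge0$, in which $\operatorname{Lip}(f|_S)=0$.

It remains to treat hyperbolic $S$ and $\varepsilon<\operatorname{Lip}(f|_S)$. Choose $p,p'\in S$ with
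$$c:=f(p')-f(p)-\varepsilon\|p'-p\|>0,$$
and choose $R>0$ with $S\subseteq p+S^\infty+B_R(0)$. These choices do not depend on $g$. We have $g(p)\le g(p')-c\le-c$.

For $v\in S^\infty$, the convex function $s\mapsto g(p+sv)$ is bounded above on $[0,\infty)$, so $g(p+v)\le-c$. Every $x\in\operatorname{Bdry}S$ is thus within distance $R$ of a point where $g\le-c$. Hence $d(0,\partial g(x))\ge c/R$. By (2) and Lemma 12, $\operatorname{Er}g\ge c/R$.

(iii) Translate so that $S$ is a linear subspace $L$. For $r>\operatorname{Er}f$, the inequality $f\ge r\,d_L$ fails. Construction (4) then gives a convex $\tilde g$ with $S_{\tilde g}=S$, $\operatorname{Er}\tilde g=0$, and $\operatorname{Lip}(\tilde g-f)\le r+\delta$. □

**COROLLARY 16.** *Let $\langle a_i,x\rangle\le b_i$, $i=1,\dots,N$, be an irredundant description of a polyhedron in $\mathbb R^n$ with nonempty interior. For the residual $f(x):=\max_i(\langle a_i,x\rangle-b_i)_+$ and any norm on $\mathbb R^n$,*
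$$\operatorname{Rad}f=\min_i\|a_i\|_*,$$
*where $\|\cdot\|_*$ is the dual norm.*

*Proof.* At a boundary point, $\operatorname{lip}f$ is the largest dual norm of an active row. By irredundancy, each row is the only active one at some boundary point. Apply Theorem 15(ii). □

*Example 17.* On the Euclidean plane, let $f(x):=(|x_1|+rx_2)_+$ with $r>0$. By (2) and Corollary 16,
$$\operatorname{Er}f=r,\qquad\operatorname{Rad}f=\sqrt{1+r^2}.$$
With the solution set fixed, the cost of destroying the error bound therefore tends to zero with $r$ if nonconvex functions are allowed. It stays above $1$ if convexity must be kept.

*Example 18.* Nonempty interior alone is not enough in Theorem 15(ii). Consider the standard example $\omega(y):=\sqrt{y_1^2+y_2^2}-y_1-1$ on the Euclidean plane; cf. [9]. Its gradient tends to zero at infinity along $\{\omega=1\}$, so $\operatorname{Rad}\omega=\operatorname{Er}\omega=0$. The set $S_\omega$ is bounded by a parabola and is uniformly solid, while $\operatorname{Lip}(\omega|_{S_\omega})>0$. Thus uniform solidity cannot replace hyperbolicity when there is a Slater point.

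Now put $f(s,y):=(|s|+\omega(y))_+$ on $\mathbb R^3$. Its solution set has interior points, and $\Lambda(f)\ge1$. The subgradients $(0,\nabla\omega(y))$ at the points $(0,y)$ with $\omega(y)=1$ show that $\operatorname{Rad}f=\operatorname{Er}f=0$. Thus, for nonnegative functions, uniform solidity cannot be weakened to nonempty interior.
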